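# POSSIBLE RATES OF CONVERGENCE FOR SMOOTH, STRONGLY IDENTIFIABLE MIXTURES

Claude

*Autonomous unpublished manuscript*

We ask which minimax rates for estimating a mixing distribution in the $\mathscr L_1$-metric are compatible with the second-order strong identifiability condition of Chen (1995). Consider two-component mixtures of an infinitely smooth one-parameter family, near a point mass in the interior of the parameter space. The optimal rate is then $n^{-1/6}$, $n^{-1/10}$ or $n^{-1/14}$, or else it is no faster than $n^{-1/18}$. The first three rates occur. So does every sequence $h_n$ that decreases strictly to zero with $n^{1/18}h_n$ nondecreasing. In particular, the condition guarantees no uniform rate at all. For $m$ components and strong identifiability of order $2m-2$, exactly $m+1$ rates faster than $n^{-1/(8m+2)}$ are possible, and the rate can again be arbitrarily slow.

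*AMS 2020 subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Divided difference, minimax rate, minimum distance, mixing distribution, strong identifiability.

**1. Introduction.** Let $f(x,\theta)$ be a density on the real line with respect to a measure $\mu$, with distribution function $F(x,\theta)$. The parameter ranges over a compact interval $\Theta$ with $0$ in its interior. We observe $n$ independent variables with density
$$f(x,G)=\int f(x,\theta)\,dG(\theta),$$
where $G$ belongs to the class $\mathscr G_{\le m}$ of distributions on $\Theta$ with at most $m$ support points, $m\ge2$. The loss is $d(G,G')=\int|G(\theta)-G'(\theta)|\,d\theta$. We study the minimax risk in a fixed neighborhood of the point mass $\delta_0$,
$$R_n(\varepsilon)=\inf_{\hat G}\ \sup\{E_G\,d(\hat G,G):G\in\mathscr G_{\le m},\ d(G,\delta_0)\le\varepsilon\}.$$

Chen (1995) called the family strongly identifiable when $F$ and its first two $\theta$-derivatives, taken at distinct parameter values, are linearly independent. We find out what this condition implies about $R_n$. For $m=2$, a smooth family and small $\varepsilon$, the set of $\rho>0$ for which $R_n(\varepsilon)\asymp n^{-\rho}$ is possible turns out to be exactly
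$$\left\{\tfrac16,\ \tfrac1{10},\ \tfrac1{14}\right\}\cup\left(0,\tfrac1{18}\right].\tag{1.1}$$
The three isolated rates can be read from the first seven derivatives of $f$ at $0$. The normal family $N(\sqrt3\,\theta,\,1-\theta^2)$, for example, has rate $n^{-1/10}$. In contrast, the whole interval in (1.1), together with arbitrarily slow rates, is produced by families that share one Taylor series at $0$.

Chen (1995) stated that his condition gives the rate $n^{-1/4}$ uniformly in a neighborhood. Heinrich and Kahn (2018) found an error in the proof and obtained the rate $n^{-1/(4m-2)}$ near a point mass. Their upper bound, however, assumes strong identifiability of order $2m$, which is order four for two components. Later uniform bounds also use higher orders; see Wei, Mukherjee and Nguyen (2023) and Le, Nguyen, Pham, Rinaldo and Ho (2026). The second-order condition remains standard for results at a fixed $G$, as in Ho and Nguyen (2016a) and Le, Pham, Rinaldo and Ho (2026). Slower rates are known for families that violate it, such as normal mixtures with unknown variances; see Hardt and Price (2015), Ho and Nguyen (2016b, 2019) and Wu and Yang (2020). To our knowledge, the uniform rates possible under the second-order condition itself had not been determined.

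We use moment matching as in Lindsay (1989) and Heinrich and Kahn (2018), and Newton interpolation as in Wu and Yang (2020). The importance of the parity of the first informative derivative was observed by Rotnitzky, Cox, Bottai and Robins (2000) for parametric models with singular information.

Section 2 gives lower bounds for every $m$. Section 3 shows when a minimum distance estimator attains them, which yields the isolated rates. Section 4 constructs families with prescribed rates and completes the proof of (1.1).

**2. Lower bounds on the convergence rate.** Throughout, $k=2m-1$, and derivatives of $f$ and $F$ are taken in $\theta$. The letters $c$ and $K$ denote positive constants that may change from line to line. For a signed measure $\nu$ we write $\nu(u)=\int u\,d\nu$ and $f(x,\nu)=\int f(x,\theta)\,d\nu(\theta)$. Bounds on risks are asserted for large $n$.

DEFINITION 1. The family is *smooth* if each point of $\Theta$ has a neighborhood on which, for some positive density $f_*$, we have $f(x,\theta)\ge cf_*(x)$ and the map $\theta\mapsto f(\cdot,\theta)$ is infinitely differentiable in the norm
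$$\|u\|_*=\Big(\int u^2/f_*\,d\mu\Big)^{1/2}.$$

From now on $\|\cdot\|_*$ is the norm belonging to the point $0$. Smoothness implies that $\theta\mapsto F(\cdot,\theta)$ is infinitely differentiable in the supremum norm.

A *gauge* is a continuous positive function $\varphi$ on $(0,1]$ with $\varphi(h)/h$ nondecreasing. Its *rate* $h_n$ is defined by $\varphi(h_n)=n^{-1/2}$. The gauge $h^\beta$ has rate $n^{-1/(2\beta)}$.

LEMMA 1. *Let the family be smooth and let $\varphi$ be a gauge. Suppose that for all small $h>0$ there are $G_h,G_h'\in\mathscr G_{\le m}$, with supports shrinking to $0$ as $h\to0$, such that*
$$d(G_h,G_h')\ge ch,\qquad \|f(\cdot,G_h-G_h')\|_*\le K\varphi(Kh).$$
*Then $R_n(\varepsilon)\ge ch_n$ for every $\varepsilon>0$.*

PROOF. Take $h=h_n/K$. The chi-square divergence between the two mixtures is $O(1/n)$, so the Kullback–Leibler divergence between the two laws of the sample is bounded. The two-point bound [Tsybakov (2009), Theorem 2.2] gives the result. □

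The rate is governed by the index
$$\alpha=\min\{j\ge k:\ j\text{ is odd and }f^{(j)}(\cdot,0)\notin\operatorname{span}(f^{(i)}(\cdot,0):0\le i<j)\},$$
with $\alpha=\infty$ if there is no such $j$. Only odd orders count, because nearly symmetric configurations hide the even ones.

THEOREM 1. *For a smooth family, let $\beta=\min(\alpha,4m+1)$. Then $R_n(\varepsilon)\ge cn^{-1/(2\beta)}$ for every $\varepsilon>0$.*

PROOF. Let $J$ be the set of $j$ with $1\le j<\beta$ for which $f^{(j)}(\cdot,0)$ is not in the span of the lower derivatives. Each $j\in J$ is at most $4m$, and is either even or less than $k$. Derivatives of positive order integrate to zero, so $f(\cdot,0)$ enters no linear relation with them. Taylor's formula can therefore be written as
$$f(\cdot,\theta)=f(\cdot,0)+\sum_{j\in J}U_j(\theta)\frac{f^{(j)}(\cdot,0)}{j!}+O(|\theta|^\beta)\tag{2.1}$$
in $\|\cdot\|_*$, with polynomials $U_j(\theta)=\theta^j+O(\theta^{j+1})$. Put $U_j(\theta)=\theta^j$ for $j\notin J$.

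Let $\omega(y)=\prod_{i=1}^m(y^2-i^2)$, and let $\nu_0$ put mass $1/\omega'(y)$ at each zero $y$ of $\omega$. These masses alternate in sign. By Lagrange interpolation, the moments of $\nu_0$ of order less than $k$ vanish. Its even moments vanish because $\omega'$ is odd.

Consider the $4m$ equations
$$\int h^{-j}U_j(hy)\,d\nu(y)=\int y^j\,d\nu_0(y),\qquad 0\le j<4m,$$
in the $2m$ locations and $2m$ masses of $\nu$. They are polynomial in $h$, and $\nu_0$ solves them at $h=0$. The Jacobian there is a confluent Vandermonde determinant times the product of the masses, so it is not zero. Hence for small $h$ there is a solution $\nu_h$ whose locations and masses are within $O(h)$ of those of $\nu_0$.

It follows that $\int U_j(hy)\,d\nu_h(y)=0$ for $j\in J$ with $j<4m$. For $j=4m$ this integral is $O(h^{4m+1})$, since that moment of $\nu_0$ also vanishes.

The measure $\nu_h$ has total mass zero, with $m$ positive and $m$ negative atoms. Normalize its positive and negative parts and scale their supports by $h$ to obtain $G_h$ and $G'_h$. Then $d(G_h,G'_h)\ge ch$, and (2.1) gives $\|f(\cdot,G_h-G'_h)\|_*=O(h^\beta)$. Lemma 1 applies. □

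The next bound shows that any linear relation among the first $k$ derivatives costs at least as much as one additional component.

PROPOSITION 1. *If the family is smooth and $f'(\cdot,0),\dots,f^{(k)}(\cdot,0)$ are linearly dependent, then $R_n(\varepsilon)\ge cn^{-1/(4m+2)}$ for every $\varepsilon>0$.*

The proof is deferred to the Appendix.

**3. Attaining the lower bound.** The lower bounds needed no identifiability. For the upper bounds we use the following notion, due to Chen (1995) for $l=2$ and to Heinrich and Kahn (2018) in general.

DEFINITION 2. The family is *strongly identifiable of order $l$* if, for any finite set of distinct points $\theta_i\in\Theta$, the functions $F^{(j)}(\cdot,\theta_i)$, $0\le j\le l$, are linearly independent.

For $G,G'\in\mathscr G_{\le m}$ write
$$\nu=G-G',\qquad d=d(G,G'),\qquad D=\sup_x|F(x,G)-F(x,G')|.$$
List the support of each distribution as $m$ points, with repetitions if necessary. This gives a vector of *nodes* $\mathbf x=(x_0,\dots,x_k)$. Put
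$$B=\max_i|x_i|,\qquad \Delta_j=\int\prod_{i<j}(\theta-x_i)\,d\nu(\theta),\quad 1\le j\le k.$$
Note that $d\le2B$.

Let $u[x_0,\dots,x_j]$ denote a divided difference, and abbreviate $u[x_0,\dots,x_k]$ to $u[\mathbf x]$. Newton's interpolation formula and the Hermite–Genocchi formula [see de Boor (2005)] give
$$\nu(u)=\sum_{j=1}^k\Delta_j\,u[x_0,\dots,x_j],\qquad u[x_0,\dots,x_j]=\frac1{j!}\,E\,u^{(j)}\Big(\sum_{i\le j}T_ix_i\Big),\tag{3.1}$$
where $T$ is uniform on the simplex. With a fixed positive probability, the node of largest modulus has $T_i\ge3/4$. Hence, if $u^{(k)}(\theta)\ge w(|\theta|)$ between the nodes for a nonnegative nondecreasing $w$, then
$$u[\mathbf x]\ge c\,w(B/2).\tag{3.2}$$

Wu and Yang [(2020), Proposition 1] proved that $d^k\le K\max_{j\le k}|\nu(\theta^j)|$, with $K$ depending only on $m$ and $\Theta$. The moments are linear combinations of the $\Delta_j$ with bounded coefficients, so
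$$d^k\le K\max_{j\le k}|\Delta_j|.\tag{3.3}$$

Call $\mathbf x$ *regular* if the divided differences in $\theta$, $F[x_0,\dots,x_j]$ for $0\le j\le k$, are linearly independent functions of the observation.

LEMMA 2. *Let the family be smooth.*

(a) *On any compact set of regular node vectors, $d^k\le KD$.*

(b) *The vector $(\theta,\dots,\theta)$ is regular if and only if $f'(\cdot,\theta),\dots,f^{(k)}(\cdot,\theta)$ are linearly independent.*

(c) *Under strong identifiability of order $k-1$, every vector whose nodes are not all equal is regular, and for all node vectors*
$$\max_{j<k}|\Delta_j|\le K(D+|\Delta_k|).\tag{3.4}$$

PROOF. The functions $F[x_0],\dots,F[x_0,\dots,x_j]$ have the same span as the $F^{(i)}(\cdot,\theta)$, where $\theta$ runs over the distinct values among $x_0,\dots,x_j$ and $i$ is less than the multiplicity of $\theta$. This proves the statements about regularity. It also shows that, under order $k-1$, the divided differences with $j<k$ are always independent.

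Divided differences are continuous in the nodes. So on a compact set where they are independent, the supremum norm of a linear combination is at least $c$ times its largest coefficient. Apply this to $F(\cdot,\nu)=\sum_j\Delta_jF[x_0,\dots,x_j]$ and use (3.3) to obtain (a). Apply it to $F(\cdot,\nu)-\Delta_kF[\mathbf x]$ to obtain (3.4). □

Let $F_n$ be the empirical distribution function. As in Deely and Kruse (1968) and Chen (1995), let $\hat G_n\in\mathscr G_{\le m}$ minimize $\sup_x|F(x,G)-F_n(x)|$ to within $1/n$.

LEMMA 3. *Let $\varphi$ be a gauge. Suppose that $\varphi(cd)\le KD$ for all $G,G'\in\mathscr G_{\le m}$ with $d(G,\delta_0)\le\varepsilon$. Then $E_G\,d(\hat G_n,G)\le Kh_n$ uniformly over these $G$.*

PROOF. Since $\varphi(h)/h$ is nondecreasing, $d\le Kh_n\max(1,\sqrt n\,D)$. For $G'=\hat G_n$ we have $D\le2\sup_x|F_n(x)-F(x,G)|+1/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $E_G\sqrt n\,D$ is bounded. □

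THEOREM 2. *Let the family be smooth and strongly identifiable of order $2m-2$, and let $\alpha<\infty$. For all sufficiently small $\varepsilon$, the risk of $\hat G_n$ is at most $Kn^{-1/(2\alpha)}$ uniformly over $G\in\mathscr G_{\le m}$ with $d(G,\delta_0)\le\varepsilon$.*

PROOF. By the Hahn–Banach theorem there is a linear functional $\Lambda$, bounded in the supremum norm, such that
$$u(\theta)=\Lambda F(\cdot,\theta)=\theta^\alpha+O(\theta^{\alpha+1}).$$
Then $|\nu(u)|\le KD$. Since $\alpha-k$ is even, $u^{(k)}(\theta)\ge c|\theta|^{\alpha-k}$ near $0$.

Suppose first that $B\le\delta$, where $\delta$ is small. For $j<k$ we have $|u[x_0,\dots,x_j]|\le KB^{\alpha-k+1}$. By (3.1), (3.2) and (3.4),
$$|\Delta_k|B^{\alpha-k}\le KD+K(D+|\Delta_k|)B^{\alpha-k+1}.$$
Fix $\delta$ so small that the term in $|\Delta_k|$ on the right can be absorbed. Then $|\Delta_k|B^{\alpha-k}\le KD$, and (3.3) and (3.4) give
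$$d^\alpha\le(2B)^{\alpha-k}d^k\le KD.$$

Now suppose that $B\ge\delta$, and let $\varepsilon\le\delta/2$. Some support point of $G$ lies within $\delta/2$ of $0$, so the nodes have diameter at least $\delta/2$. Such vectors form a compact regular set, and Lemma 2 gives $d^\alpha\le Kd^k\le KD$. Lemma 3 completes the proof. □

Theorems 1 and 2 combine as follows.

COROLLARY. *Let the family be smooth and strongly identifiable of order $2m-2$, and let $\varepsilon$ be small. If $\alpha\in\{2m-1,2m+1,\dots,4m+1\}$, then $R_n(\varepsilon)\asymp n^{-1/(2\alpha)}$ and $\hat G_n$ attains this rate. Otherwise $R_n(\varepsilon)\ge cn^{-1/(8m+2)}$.*

For $m=2$ the identifiability hypothesis is Chen's, and no exponent outside (1.1) is possible.

When $\Theta$ is a sufficiently short interval around $0$, the first gap needs no identifiability hypothesis. If the first $k$ derivatives at $0$ are independent, all node vectors in such an interval are regular, and the rate is $n^{-1/(4m-2)}$. If they are dependent, Proposition 1 excludes every rate faster than $n^{-1/(4m+2)}$.

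**4. Families with a prescribed rate.** We begin with a normal example. Let $z$ be the largest zero of the Hermite polynomial $H_k$, taken orthogonal for the standard normal law. For $\Theta\subset(-1,1)$, let $f(\cdot,\theta)$ be the $N(\theta z,1-\theta^2)$ density. This is the law of one standard normal variable given that another, with correlation $\theta$, equals $z$. The family is smooth, as one sees by taking for $f_*$ a normal density with slightly smaller variance. Its moment generating function is
$$e^{s^2/2}\exp\{\theta zs-\theta^2s^2/2\}=e^{s^2/2}\sum_{j\ge0}\frac{(\theta s)^j}{j!}H_j(z).$$

The $j$th derivative in $\theta$ is this function times a polynomial in $s$. That polynomial has degree $2j$ when $\theta\ne0$ and equals $H_j(z)s^j$ when $\theta=0$. The exponential factors for distinct $\theta$ have different orders of growth as $s\to\infty$, so a linear relation must hold at each $\theta$ separately.

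By interlacing, $H_j(z)>0$ for $j<k$. The family is therefore strongly identifiable of order $2m-2$. Moreover $H_k(z)=0$ and $H_{k+2}(z)=-kzH_{k-1}(z)\ne0$. Thus $\alpha=2m+1$, the optimal rate is $n^{-1/(4m+2)}$, and Proposition 1 is sharp.

For $m=2$ we have $z=\sqrt3$, and the difficulty is visible in the submodel $G_h=\frac23\delta_{-h}+\frac13\delta_{2h}$ of Chen (1995). The distributions $G_h$ and $G_{-h}$ share their first, second and fourth moments, and the third moment has no effect on the mixture.

The remaining examples come from one construction. Take $\Theta=[-1,1]$ and a $C^\infty$ function $w$ that is positive for $\theta\ne0$. Define $v_0,v_1,\dots$ by
$$v_i^{(k)}(\theta)=\theta^iw(\theta),\qquad v_i(0)=\dots=v_i^{(k-1)}(0)=0.$$
Let $u_1,u_2,\dots$ be any list of $C^\infty$ functions that contains $\theta,\dots,\theta^{k-1}$ and all the $v_i$. Choose $\rho_j\in(0,1]$ so that $|\rho_ju_j^{(i)}|\le1/2$ for $0\le i\le j$. On the nonzero integers put
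$$f(\pm j,\theta)=2^{-j-1}\{1\pm\rho_ju_j(\theta)\},\qquad j=1,2,\dots.\tag{4.1}$$

LEMMA 4. *The family (4.1) is smooth and strongly identifiable of order $2m-2$. Every nonzero node vector is regular, and*
$$|\nu(u_j)|\le K_jD,\qquad \|f(\cdot,\nu)\|_*\le\sup_j|\nu(u_j)|.\tag{4.2}$$

PROOF. Take $f_*(\pm j)=2^{-j-1}$. Each $f^{(i)}/f_*$ is bounded, which gives smoothness. The bounds (4.2) follow directly from (4.1).

Let $L$ be a finite combination of evaluations of $\theta$-derivatives of order at most $k-1$, and suppose that $L$ annihilates every $f(x,\cdot)$. Then $L$ annihilates the polynomials of degree less than $k$. By Taylor's formula with integral remainder, $Lu=\int u^{(k)}P\,d\theta$ for a bounded function $P$. Since $Lv_i=0$ for every $i$, all moments of $wP$ vanish. Hence $P=0$ almost everywhere and $L=0$.

Finally, a relation among the derivatives of order at most $k$ at one point $\theta\ne0$ annihilates the same polynomials, so it involves only order $k$. This is impossible because $v_0^{(k)}(\theta)\ne0$. Now use Lemma 2. □

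In (4.1) every ratio $f^{(i)}/f$ is bounded. These families therefore satisfy the moment and Lipschitz conditions of Chen (1995), as well as his identifiability condition.

THEOREM 3. *Let $m\ge2$. Suppose that $w$ is also even and nondecreasing on $[0,1]$, and that the list consists of $\theta,\dots,\theta^{k-1}$ and the $v_i$. Then $R_n(\varepsilon)\asymp h_n$ for every $\varepsilon>0$, where $h_n^kw(h_n)=n^{-1/2}$.*

PROOF. By (4.2), $|\Delta_j|\le KD$ for $j<k$. Applying (3.1) and (3.2) to $v_0$ gives $|\Delta_k|w(d/4)\le KD$. Hence $d^kw(d/4)\le KD$, and Lemma 3 gives the upper bound.

For the lower bound, normalize the measure $\nu_0$ in the proof of Theorem 1 and scale its support by $h$. By (3.1), $|\nu(v_i)|\le Kh^kw(mh)$ uniformly in $i$, and the other functions in the list are annihilated. Lemma 1 applies. □

The choice $w(\theta)=\theta^{2j}$ gives the rate $n^{-1/(2k+4j)}$, so all the rates listed in the Corollary occur.

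Next let $a_n\to0$ be any positive sequence. Choose $w$ so flat at $0$ that $w(a_n)\le n^{-1/2}$ for all large $n$. Then $R_n(\varepsilon)\ge ca_n$. Thus order $2m-2$ guarantees no rate, whereas order $2m-1$ guarantees $n^{-1/(4m-2)}$ by Lemmas 2 and 3.

The lower bounds also hold near any $G_0$ with $m_0<m$ support points, one of which is $0$, with $m-m_0+1$ in place of $m$. One keeps the other atoms fixed and uses the same pairs in place of the atom at $0$.

It remains to fill the interval in (1.1).

THEOREM 4. *Let $m=2$, and let $h_n$ decrease strictly to $0$ with $n^{1/18}h_n$ nondecreasing. There is a family of the form (4.1), hence smooth and strongly identifiable of order 2, for which $R_n(\varepsilon)\asymp h_n$ for every $\varepsilon>0$. Its derivatives of all orders at $\theta=0$ can be taken to be the same for all such sequences.*

*If $h_n=n^{-1/(2\beta)}$ with $\beta\ge9$ rational, one can instead take every $f(x,\theta)$ to be a polynomial in $\theta$.*

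The proof is in the Appendix; its idea is as follows. Two functions in the list, vanishing to orders four and six, force a difficult pair to have nodes close to $\pm a,\pm b$. A third function, of order eight, has divided difference close to $a^2b^2(a^2+b^2)$ there. This produces the rate $n^{-1/18}$, but it degenerates when the inner nodes merge. A small perturbation then creates a curve of pairs, with $a$ much smaller than $b$, that none of these functions can distinguish. One more function sets the amount of information along that curve.

For $m\ge3$ we do not know whether every power rate slower than $n^{-1/(8m+2)}$ occurs under strong identifiability of order $2m-2$.

## APPENDIX

PROOF OF PROPOSITION 1. Write the relation as
$$\sum_{j=1}^l\beta_jf^{(j)}(\cdot,0)/j!=0,\qquad \beta_l=1,\quad l\le k.$$

We first find a monic polynomial $P$ of degree $m$, with simple real zeros, such that the coefficient of $y^l$ in $P^2$ is zero. The monic polynomials with $m$ simple real zeros form a connected set, so it suffices to obtain both signs. The coefficient is positive when all zeros are negative. For odd $l$ it is negative when all zeros are positive. For even $l$ it is negative when a multiple of $P$ is close to $y^{l/2-1}(y^2-1)$. This can be arranged by splitting the multiple zero and placing the other $m-l/2-1$ zeros far away.

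Let $Q$ be uniform on the zeros of $P$. The first $k$ moments are local coordinates on the $m$-point distributions, again by the confluent Vandermonde determinant. For small $s$ and $h$, define $Q_{s,h}$ by adding $s\beta_jh^{l-j}$ to the $j$th moment of $Q$ for $1\le j\le l$, and keeping the moments of orders $l+1,\dots,k$. Let $M(s,h)$ be its moment of order $2m$. By the choice of $P$,
$$M(s,0)-M(0,0)=\int P^2\,dQ_{s,0}.$$

This is positive for $s\ne0$. Otherwise $Q_{s,0}-Q$ would annihilate $y^iP(y)$ for $0\le i<m$, so each of these polynomials would have zero coefficient at $y^l$. If $l\ge m$, this contradicts the fact that $P$ is monic. If $l<m$, it makes $0$ a double zero of $P$.

By continuity there are $0<s_1<s_0$ and a level $M_0$ such that, for all small $h$,
$$M(\pm s_1,h)<M_0<M(\pm s_0,h).$$
Choose $s_-\in(-s_0,-s_1)$ and $s_+\in(s_1,s_0)$ with $M(s_\pm,h)=M_0$. Let $G_h$ and $G'_h$ be $Q_{s_+,h}$ and $Q_{s_-,h}$ with supports scaled by $h$. Before scaling, their $l$th moments differ by at least $2s_1$, so $d(G_h,G'_h)\ge ch$. Taylor's formula gives
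$$f(\cdot,G_h-G'_h)=(s_+-s_-)h^l\sum_{j=1}^l\beta_j\frac{f^{(j)}(\cdot,0)}{j!}+O(h^{2m+1})=O(h^{2m+1}).$$
Lemma 1 applies. □

From now on $m=2$ and $k=3$. Write
$$\omega(z)=\prod_{i=0}^3(z-x_i)=z^4-sz^3-pz^2-qz+r.$$
The divided difference $S_j=\theta^{j+3}[\mathbf x]$ is the complete symmetric polynomial of degree $j$ in the nodes. It satisfies
$$S_j=sS_{j-1}+pS_{j-2}+qS_{j-3}-rS_{j-4}\quad(j\ge1),$$
with $S_0=1$ and $S_j=0$ for $j<0$. When $s=0$, this gives $S_3=q$, $S_4=p^2-r$, $S_5=2pq$ and $S_6=p^3-2pr+q^2$. Put
$$u_3=\theta^4,\qquad u_4=\theta^6-\theta^7,\qquad g=\tfrac12\theta^8-\theta^9.$$
Then
$$\begin{aligned}u_3[\mathbf x]&=s,\\ u_4[\mathbf x]&=q-p^2+r+O(s),\\ g[\mathbf x]&=pr-q^2+p\,u_4[\mathbf x]+O(s).\end{aligned}\tag{A.1}$$

LEMMA 5. *For small $b>0$ and $0\le a\le b/2$, there is a continuous function $y=y(a,b)=-b^2/2+O(a^2+b^4)$ such that $u_3[\mathbf x]=u_4[\mathbf x]=0$ at*
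$$\mathbf x(a,b)=(y-a,\ y+a,\ -y-b,\ -y+b).$$
*Let $\eta(b)=e^{-1/b}$, or let $\eta(b)=b^l$ for an integer $l\ge2$. There is a $C^\infty$ function $u_5=g+O(\theta^{11})$, a polynomial in the second case, such that*
$$u_5[\mathbf x(a,b)]=b^4\{\lambda_1a^2-\lambda_2\eta(b)^2\},\tag{A.2}$$
*where $\lambda_1$ and $\lambda_2$ depend on $(a,b)$ and lie in $[1/2,2]$.*

PROOF. For nodes of the displayed form, $s=0$ and
$$p=a^2+b^2+2y^2,\qquad q=-2y(b^2-a^2),\qquad r=(a^2-y^2)(b^2-y^2).\tag{A.3}$$
Put $t=b^2$, $a^2=\sigma t$ and $y=\gamma t$. The equation $u_4[\mathbf x]=0$ becomes
$$-2\gamma(1-\sigma)=(1+\sigma+2\gamma^2t)^2-(\sigma-\gamma^2t)(1-\gamma^2t).$$
By the implicit function theorem it has an analytic solution $\gamma(\sigma,t)$ for $0\le\sigma\le1/4$ and small $t$, with $\gamma(0,0)=-1/2$. This gives $y(a,b)$. Moreover
$$g[\mathbf x(a,b)]=pr-q^2=t^3\{\sigma(1+\sigma)+tA(\sigma,t)\}\tag{A.4}$$
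with $A$ analytic.

Let $\tau$ be any $C^\infty$ function with $\tau=O(\theta^{11})$. The function $\tau[y-a,y+a,-y-b,-y+b]$ is even in $a$. By (3.1), its second derivative in $a$ is $O(b^6)$ and its derivative in $y$ is $O(b^7)$. Also $y(a,b)-y(0,b)=O(a^2)$. Together with (A.4), this yields
$$(g+\tau)[\mathbf x(a,b)]-(g+\tau)[\mathbf x(0,b)]=a^2b^4\{1+\sigma+O(b^2)\}.$$
It therefore remains to choose $\tau$ so that $u_5=g+\tau$ satisfies (A.2) at $a=0$.

On the curve $\mathbf x(0,b)$, the coefficients are analytic in $t$, with $p=t+O(t^2)$, $q=O(t^2)$ and $r=O(t^3)$. Hence $g[\mathbf x]=O(t^4)$ and $S_{2i}=t^i+O(t^{i+1})$ on this curve. By choosing the coefficients of $\sum_{i\ge4}\tau_i\theta^{2i+3}$ one after another, we can prescribe the coefficients of $t^4,t^5,\dots$ in $(g+\tau)[\mathbf x(0,b)]$. If $\eta=b^l$, finitely many steps give $-t^{l+2}\{1+O(t)\}$, as required.

If $\eta=e^{-1/b}$, make all these coefficients zero. By Borel's theorem, the resulting formal series is the Taylor series of a $C^\infty$ function $\tau_*$. Then
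$$Z(b)=(g+\tau_*)[\mathbf x(0,b)]+b^4\eta(b)^2$$
is $C^\infty$ for $b\ge0$, and all its derivatives vanish at $0$.

The only nonnegative node of $\mathbf x(0,b)$ is $x_3=b-y(0,b)$, and $b\mapsto x_3$ is a local diffeomorphism. Define $\zeta(\theta)=0$ for $\theta\le0$ and $\zeta(x_3)=-\omega'(x_3)Z(b)$ for small $b>0$, and extend $\zeta$ smoothly to $\Theta$. All derivatives of $\zeta$ vanish at $0$, and
$$\zeta[\mathbf x(0,b)]=\zeta(x_3)/\omega'(x_3)=-Z(b).$$
The choice $\tau=\tau_*+\zeta$ gives (A.2) with $\lambda_2=1$. □

PROOF OF THEOREM 4. *The family.* Interpolate the values $\varphi(h_n)=n^{-1/2}$ linearly on logarithmic scales, and continue by a multiple of $h^9$ above $h_1$. This gives a gauge with $\varphi(h)/h^9$ nondecreasing. Let $\chi$ be a $C^\infty$ probability density supported in $(1/2,1)$, and put
$$\psi(h)=\int\frac{\varphi(hz)}{hz}\,\chi(z)\,dz.$$
Then $\psi$ is nondecreasing and $C^\infty$ on $(0,1]$, with
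$$\varphi(h/2)\le h\psi(h)\le\varphi(h),\qquad|\psi^{(j)}(h)|\le K_jh^{8-j}.$$

Take $\eta(b)=e^{-1/b}$. Let $u_1=\theta$ and $u_2=\theta^2$, let $u_3,u_4,u_5$ be as above, and set
$$u_6(\theta)=\theta\,\psi(\eta(\theta))\,1\{\theta>0\},\qquad w(\theta)=\psi(\eta(|\theta|/2)),\quad w(0)=0.$$
By the bounds on $\psi^{(j)}$, these two functions are $C^\infty$ and all their derivatives vanish at $0$. Use (4.1) with the list $u_1,\dots,u_6,v_0,v_1,\dots$. Only $u_1,\dots,u_5$ contribute to the Taylor series at $0$, and they do not depend on the sequence $h_n$.

*The lower bound.* For small $b$, (A.2) and the intermediate value theorem give $a\asymp\eta(b)$ with $u_5[\mathbf x(a,b)]=0$. Let $\nu$ put mass $\Delta/\omega'(x_i)$ at each node of $\mathbf x(a,b)$, so that $\nu(u)=\Delta\,u[\mathbf x]$. The masses alternate in sign along the line and sum to zero. Choose $\Delta>0$ so that $\nu=G-G'$ with $G,G'\in\mathscr G_{\le2}$.

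We have $|\omega'|\asymp ab^2$ at the two inner nodes and $|\omega'|\asymp b^3$ at the two outer nodes. Hence $\Delta\asymp ab^2$, the inner masses are of order one, and the outer masses are of order $a/b$. In particular $d\ge ca$.

The measure $\nu$ annihilates $u_1,\dots,u_5$. Its only positive node is $x_3=b+O(b^2)$, and $\eta(x_3)\asymp\eta(b)$. With $h=\eta(b)$, it follows that
$$|\nu(u_6)|\le Ka\,\psi(Kh),\qquad|\nu(v_i)|\le\Delta\sup_{|\theta|\le2b}w(\theta)\le Ka\,\psi(h).$$
Both bounds are at most $K\varphi(Kh)$. By (4.2) and Lemma 1, $R_n(\varepsilon)\ge ch_n$.

*The upper bound.* By Lemma 3, it suffices to show that $\varphi(cd)\le KD$ for all $G,G'\in\mathscr G_{\le2}$. This holds whenever $d^9\le KD$. Put $\Delta=\Delta_3$ and
$$N=|u_3[\mathbf x]|+|u_4[\mathbf x]|+|u_5[\mathbf x]|.$$
Since $\nu(\theta)$ and $\nu(\theta^2)$ are $O(D)$, (3.1), (3.3) and (4.2) give
$$|\Delta|N\le KD,\qquad d^3\le K(D+|\Delta|),\qquad \nu(P)=\Delta+O(D)\tag{A.5}$$
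for every monic cubic $P$ with zeros in $\Theta$.

We fix a large $K_0$, then a small $\kappa$, then a small $\delta$. If $B\ge\delta$, then $d^3\le KD$ by Lemmas 2 and 4. If $|\Delta|\le K_0D$, the same follows from (A.5). If $|\Delta|>K_0D$ and $N\ge\kappa d^6$, then $d^9\le K|\Delta|N/\kappa\le KD/\kappa$. We may therefore assume that
$$B<\delta,\qquad|\Delta|>K_0D,\qquad N<\kappa d^6\le64\kappa B^6.$$
The constants below do not depend on $\kappa$ and $\delta$ once these are small.

We first locate the nodes. Since $\sum x_i^2=s^2+2p$, the relations (A.1) give in turn
$$s=O(B^6),\qquad p\asymp B^2,\qquad q=O(B^4),\qquad|r|\le K(\kappa B^4+B^6).$$
Thus $B^{-4}\omega(Bz)$ is as close as we please to $z^2(z^2-p/B^2)$. After reordering, the nodes are
$$(x_0,x_1,x_2,x_3)=(y-a,\ y+a,\ y'-b,\ y'+b),$$
with $b\asymp B$, $a\ge0$ and $a,|y|,|y'|\le b/10$.

Because $s=2(y+y')$, replacing $y'$ by $-y$ changes each of the three divided differences in $N$ by $O(N)$. After this replacement, (A.1) and (A.3) show that the derivative of $u_4[\mathbf x]$ in $y$ is $-2(b^2-a^2)+O(b^3)$. Hence
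$$|y-y(a,b)|\le KN/b^2.\tag{A.6}$$
The partial derivatives of $u_5[\mathbf x]$ are $O(b^4)$, so $|u_5[\mathbf x(a,b)]|\le KN\le K\kappa b^4d^2$. By (A.2),
$$a^2\le4\eta(b)^2+K\kappa d^2.\tag{A.7}$$

We next bound $d$ by $a$. Write $\nu=\sum_i\pi_i\delta_{x_i}$ with $|\pi_i|\le1$. Applying (A.5) to $P(z)=\omega(z)/(z-x_i)$ gives $|\pi_i\omega'(x_i)|\asymp|\Delta|$, because $K_0$ is large. Therefore
$$|\pi_1|a\asymp|\pi_2|b\asymp|\pi_3|b\asymp|\Delta|/b^2.$$
Since $\nu=\sum_i\pi_i(\delta_{x_i}-\delta_{x_0})$,
$$d\le\sum_i|\pi_i|\,|x_i-x_0|\le K|\Delta|/b^2\le Ka.\tag{A.8}$$
For small $\kappa$, (A.7) and (A.8) imply that $a\le K\eta(b)$ and $d\le K\eta(b)$.

Finally, (A.6) now gives $y=-b^2/2+O(b^4)$ and $y'=O(b^2)$. So $x_3=b+O(b^2)$ is the only positive node, and $\eta(x_3)\ge c\eta(b)\ge cd$. By (A.8), $|\pi_3|x_3\ge cd$. Consequently
$$KD\ge|\nu(u_6)|=|\pi_3|\,x_3\,\psi(\eta(x_3))\ge cd\,\psi(cd)\ge c\,\varphi(cd/2),$$
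which is the required inequality.

*Rational exponents.* Choose an integer $l\ge2$ such that $j=(\beta-1)l$ is an even integer. Take $\eta(b)=b^l$ and $w(\theta)=\theta^{j-2}$, and omit $u_6$. All functions in the list are then polynomials.

For the pairs in the lower bound, $|\nu(v_i)|\le Kab^j\asymp a^\beta$. The proof of the upper bound is unchanged up to the conclusion $d\le K\eta(b)=Kb^l$. Then (3.1), (3.2) and (A.8) give
$$KD\ge|\Delta|\,v_0[\mathbf x]\ge cdb^j\ge cd^\beta.$$
Lemmas 1 and 3 give the rate $n^{-1/(2\beta)}$. □
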